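# When Superposition Codes Can Replace Dirty Paper Coding on the Gaussian Cognitive Interference and Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dirty paper coding achieves the capacity of the Gaussian multi-antenna broadcast channel and, in several regimes, of the Gaussian cognitive interference channel. We ask whether the same rates can be reached by *superposition codes*, which add signals that encode the messages separately, given a common part that all receivers decode. Codebooks and decoders are arbitrary.

For the cognitive channel with a nonzero cross gain to the primary receiver, we give a necessary and sufficient condition at every Pareto optimal point with positive cognitive rate of the "weak interference" capacity region and of the "strong interference" outer bound. For the broadcast channel with single-antenna receivers and a sum power constraint, we give a necessary condition for achieving a weighted sum capacity, assuming distinct weights or linearly independent channels. It is also sufficient for two users. For any number of users with linearly independent channels, superposition codes achieve the sum capacity if and only if the users that receive power in the dual uplink are mutually orthogonal.

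We also find the exact high-SNR loss of superposition codes in three cases: the sum rate of two broadcast users with independent channels, the sum rate of any number of nearly orthogonal users, and the corner point of the cognitive Z-channel with a dominant primary user.

## I. Introduction

In the Gaussian cognitive interference channel (G-CIFC) one transmitter knows both messages. In the Gaussian broadcast channel (G-BC) a single transmitter knows all of them. In both models the encoder can pre-code one message against the signal that carries another. This operation, called binning or Dirty Paper Coding (DPC) [1], is hard to implement. Practical designs usually encode the messages separately and add the results.

Rini, Tuninetti and Devroye [2, Sec. VIII] asked how much is gained by binning at the cognitive encoder. Comparing Gaussian rate formulas cannot settle this question, because a code without binning might use lattices, non-Gaussian signals or partial decoding of the interference. We prove converses that hold for all codebooks and all decoders, under the sole restriction that the encoder be additive.

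### A. Past work

**Capacity results.** The capacity of the G-CIFC is known in "weak interference" [3], [4], in "very strong interference" [5], and in the "primary decodes cognitive" regime [2]. The first and third results use DPC. The conditions of the last two are applied to individual boundary points in [6]. DPC achieves the capacity region of the G-BC [7], which can be computed from a dual uplink [8].

**Schemes without binning.** The high-SNR loss of zero-forcing is computed in [9]. The two-user channels on which Gaussian superposition with successive decoding matches DPC are called quasi-degraded and are identified in [10]. Gaussian rate-splitting is analyzed in [11], and its gap to capacity in [12]. These works evaluate particular signaling schemes. To our knowledge, the questions treated here were open for arbitrary codebooks.

**Converse techniques.** Costa [13] argued that a receiver operating at its interference-free capacity must be able to decode the interference. Polyanskiy and Wu [14] completed his argument using the continuity of entropy in Wasserstein distance. Our Lemmas III.1 and III.2 are conditional versions of their argument. Our broadcast converse uses an explicit form of the channel enhancement of [7]. It also gives the receivers a vanishing amount of side information, a device familiar from [15]. The main new step is Theorem III.4, which shows that every optimal superposition code must reproduce the statistics of DPC.

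### B. Contributions

A) **We characterize when binning can be avoided on the G-CIFC**, for $b>0$, along the "weak interference" capacity boundary and the "strong interference" outer bound (Th. V.1). Apart from a case in which the interference cancels, the cognitive receiver must be able to decode the entire primary message.

B) **We derive a necessary condition for the $K$-user G-BC**, with single-antenna receivers and either distinct weights or linearly independent channels. It is sufficient for $K=2$ (Th. V.2).

C) **We settle the sum capacity question for linearly independent channels.** At any SNR, superposition codes achieve the sum capacity exactly when the active users are orthogonal (Cor. V.3).

D) **We determine the high-SNR gain of binning** for two broadcast users with independent channels, for $K$ nearly orthogonal users, and at the corner of the cognitive Z-channel with a dominant primary user (Th. VI.1 and Th. VI.2).

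We do not determine the capacity of the G-CIFC in its open regimes. Our converses do not cover non-additive encoders such as Tomlinson–Harashima pre-coding.

### C. Organization

Section II gives the models and the known results. Section III contains the outer bounds and Section IV the matching schemes. Section V characterizes when superposition codes are optimal, and Section VI computes their loss at high SNR. Section VII gives examples and Section VIII concludes. The longer proofs are in the Appendices.

## II. Gaussian channel models and known results

### A. Notation

- Logarithms are natural unless bits are indicated, $\mathcal C(x)=\log(1+x)$, and $\bar\alpha=1-\alpha$.
- The block length is $n$. A signal on $m$ antennas is an $m\times n$ complex matrix. Noises are proper Gaussian with i.i.d. columns, and $Z$, $Z_k$ have unit variance.
- For such a signal $A$ and a random variable $\Xi$, we write
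$$\mathsf h(A|\Xi)=\tfrac1n h(A|\Xi)-m\log\pi e,\qquad \mathrm{Cov}(A|\Xi)=\tfrac1n\,\mathbb E\big[(A-\mathbb E[A|\Xi])(A-\mathbb E[A|\Xi])^*\big].$$
Thus $\mathsf h\le\log\det\mathrm{Cov}$. The *power* of $A$ is $\mathbb E\|A\|^2/n$.
- A sequence of signals is *asymptotically Gaussian given $\Xi$*, with covariance $S\succ0$, if $\mathrm{Cov}(A|\Xi)\to S$ and $\mathsf h(A|\Xi)\to\log\det S$.

The last property says that the conditional divergence of $A-\mathbb E[A|\Xi]$ from i.i.d. $\mathcal N_{\mathbb C}(0,S)$ columns is $o(n)$. By data processing, it is preserved by surjective linear maps and by adding independent Gaussian noise. It follows from the two conditions $\mathsf h\to\log\det S$ and $\limsup\mathrm{tr}(S^{-1}\mathrm{Cov})\le m$.

### B. Channel models

The G-CIFC is
$$Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,$$
with $a\in\mathbb C$, $b\ge0$, and average powers at most $P_1,P_2>0$. The cognitive input $X_1$ may depend on both messages. The input $X_2$ depends only on the primary message, which is intended for receiver 2.

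The G-BC is $Y_k=\mathbf h_kX+Z_k$ for $k=1,\dots,K$, with nonzero rows $\mathbf h_k\in\mathbb C^{1\times M}$ and $X$ of power at most $P>0$. We write $H$ for the matrix with rows $\mathbf h_k$. Since the receivers do not cooperate, we may take the noises to be independent.

### C. Superposition codes

**Definition II.1.** A superposition code has independent uniform sub-messages $W_0,W_1,W_2,\dots$, and receiver $k$ decodes $(W_0,W_k)$.

- On the G-BC, $W_k$ belongs to user $k$, $W_0$ collects parts of any of the messages, and
$$X=\sum_k f_k(W_0,W_k).$$
- On the G-CIFC, $W_1$ is the cognitive message, $(W_0,W_2)$ is the primary message, and
$$X_1=f(W_0,W_1)+g_1(W_0,W_2),\qquad X_2=g_2(W_0,W_2).$$

All encoding and decoding maps are arbitrary. We denote the rate of $W_0$ by $R_0$ and that of $W_k$ by $R_k'$. Achievability refers to vanishing average error probability, and achievable regions are closed. Hence every achievable point is the limit of a single sequence of codes.

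The class contains linear pre-coding of arbitrary codebooks, Han–Kobayashi coding, cloud-and-satellite coding, and time sharing with power control. For weighted sum rates on the G-BC it also covers separately added streams that are decoded by subsets of users. Indeed, crediting each stream to its decoder of largest weight gives a code of the above form with no smaller weighted sum.

### D. Known results

**G-CIFC.** For $\alpha\in(0,1]$ put
$$J_1=\big|a\sqrt{P_2}+\sqrt{\bar\alpha P_1}\big|^2,\qquad J_2=\big(\sqrt{P_2}+b\sqrt{\bar\alpha P_1}\big)^2,$$
$$R_1(\alpha)=\mathcal C(\alpha P_1),\qquad R_2(\alpha)=\log\frac{1+b^2\alpha P_1+J_2}{1+\min(1,b^2)\,\alpha P_1}.\tag{1}$$
For $0<b\le1$ these are the Pareto optimal points of the capacity region with $R_1>0$ [3], [4]. For $b>1$ they are the corresponding points of the "strong interference" outer bound, which is the capacity region in the "very strong interference" and "primary decodes cognitive" regimes [2, Th. II.2, II.3, V.1].

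**G-BC.** Fix weights $\mu_1\ge\dots\ge\mu_K>0$. Let $\mu_{K+1}=0$ and $\Delta_k=\mu_k-\mu_{k+1}$. By [7], [8], the largest achievable value of $\sum_k\mu_kR_k$ is
$$C_\mu=\max_{q\ge0,\ \sum q_k=P}\ \sum_k\Delta_k\log\det\Omega_k,\qquad \Omega_k=I+\sum_{j\le k}q_j\mathbf h_j^*\mathbf h_j .\tag{2}$$
Let $C_\mu^{\rm sup}$ be the corresponding supremum over superposition codes.

Fix a maximizer $q$ and call user $k$ *active* if $q_k>0$. Among users of equal weight, number the active ones first. The optimality conditions for (2) provide $\lambda>0$ such that
$$S_k:=\frac1\lambda\sum_{l\ge k}\Delta_l\Omega_l^{-1}\quad\text{satisfies}\quad \mathbf h_kS_k\mathbf h_k^*\le1,\ \text{ with equality for active }k.\tag{3}$$
With $\Omega_0=I$, define
$$\gamma_k=q_k\mathbf h_k\Omega_{k-1}^{-1}\mathbf h_k^*,\qquad R_k^\circ=\mathcal C(\gamma_k),\qquad \mathbf w_k=\sqrt{\frac{\mu_kq_k}{\lambda(1+\gamma_k)}}\;\Omega_{k-1}^{-1}\mathbf h_k^* .$$
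Then $C_\mu=\sum_k\mu_kR_k^\circ$ and $\mathbf w_k\mathbf w_k^*=\mu_k(\Omega_{k-1}^{-1}-\Omega_k^{-1})/\lambda$. Telescoping gives
$$\bar V_k:=\frac{\mu_k}\lambda\Omega_{k-1}^{-1}=S_k+\sum_{l\ge k}\mathbf w_l\mathbf w_l^*,\qquad \bar U_k:=\frac{\mu_k}\lambda\Omega_k^{-1}=S_k+\sum_{l>k}\mathbf w_l\mathbf w_l^* .\tag{4}$$
Multiplying (3) by $q_k$ and summing gives $P+\mathrm{tr}\,S_1=M\mu_1/\lambda$. Hence $\sum_k\|\mathbf w_k\|^2=P$. For active $k$, (3) and (4) give
$$s_k:=1+\sum_{l\ge k}|\mathbf h_k\mathbf w_l|^2=\mathbf h_k\bar V_k\mathbf h_k^*,\qquad 1+\sum_{l>k}|\mathbf h_k\mathbf w_l|^2=\frac{s_k}{1+\gamma_k}.\tag{5}$$
The $\mathbf w_k$ are the DPC beams. User $k$ is pre-coded against users $j<k$ and treats users $l>k$ as noise.

## III. Outer bounds

### A. Interference that causes no loss must be decodable

**Lemma III.1. Continuity of entropy.** *Suppose that, given $\Xi$, each of the $1\times n$ signals $U$ and $U'$ is the sum of a signal of finite power and an independent unit noise. If they can be coupled given $\Xi$ so that $U-U'$ has power $d^2$, then*
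$$|\mathsf h(U|\Xi)-\mathsf h(U'|\Xi)|\le2d+d^2.$$

*Proof:* Condition on $\Xi$ and let $\ell$ be minus the log-density of $U$. The function $\ell(u)-\|u\|^2$ is concave. Also $\nabla\ell(U)=2\mathbb E[Z|U]$ has mean square at most $4n$. Therefore
$$h(U')\le\mathbb E\,\ell(U')\le h(U)+\mathbb E\langle\nabla\ell(U),U'-U\rangle+\mathbb E\|U'-U\|^2 .$$
Average over $\Xi$, apply Cauchy–Schwarz, and exchange the roles of $U$ and $U'$. ∎

**Lemma III.2. Forced decoding.** *Let $Y=A+F+B+Z$, where the $1\times n$ signals $A,F,B$ are independent given $\Xi$ and $Z$ is independent of everything else. Suppose that $B+Z$ and $F+B+Z$ are asymptotically Gaussian given $\Xi$, with variances $\sigma_0<\sigma_1$, and that*
$$I(F;Y|\Xi)\ge n\log(\sigma_1/\sigma_0)-o(n).$$
*Then for every fixed $\kappa\in\mathbb C$,*
$$\mathsf h(\kappa A+Z|\Xi)\le\mathsf h(Y|\Xi)-\log\sigma_1+o(1).$$

*Proof:* Talagrand's inequality [16] says that a law at divergence $D$ from i.i.d. $\mathcal N_{\mathbb C}(0,\sigma)$ can be coupled to it with mean square distance at most $\sigma D$. Together with Lemma III.1, it gives
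$$\mathsf h(Y|\Xi)=\mathsf h(A+\sqrt{\sigma_1}Z|\Xi)+o(1),\qquad \mathsf h(Y|F,\Xi)=\mathsf h(A+\sqrt{\sigma_0}Z|\Xi)+o(1).$$
The function $\varphi(t)=\mathsf h(\sqrt tA+Z|\Xi)$ is a normalized mutual information. It is nondecreasing and concave in $t$ by the I-MMSE relation [17].

The hypothesis on $I(F;Y|\Xi)$ now reads $\varphi(1/\sigma_0)\le\varphi(1/\sigma_1)+o(1)$. Concavity and monotonicity give $\varphi(t)\le\varphi(1/\sigma_1)+o(1)$ for every fixed $t$. Take $t=|\kappa|^2$. ∎

### B. A sum-rate bound

The next bound is a standard genie argument, as in [18] and [2, Th. III.1].

**Lemma III.3.** *On either channel, and for any numbering of the users,*
$$R_0+\sum_kR_k'\le\mathsf h(Y_1)+\sum_{k\ge2}\mathsf h(Y_k|Y_1,\dots,Y_{k-1},W_0,\dots,W_{k-1})+o(1).$$

*Proof:* By Fano's inequality, up to $o(n)$, we have $nR_0\le I(W_0;Y_1)$ and $nR_k'\le I(W_k;Y_1,\dots,Y_k|W_0,\dots,W_{k-1})$. Expand each term over the outputs and collect the terms that contain a given $Y_l$. ∎

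### C. The structure of optimal broadcast codes

Put $r_1=R_0+R_1'$ and $r_k=R_k'$ for $k\ge2$. The weighted sum rate of a code is at most $\sum_k\mu_kr_k$.

**Theorem III.4. Optimal superposition codes imitate DPC.** *Assume that the weights are distinct or that the $\mathbf h_k$ are linearly independent. Consider a sequence of superposition codes with vanishing error and $\sum_k\mu_kr_k\to C_\mu$. Along a subsequence there is a variable $\Xi$ that contains $W_0$, satisfies $I(W_1,\dots,W_K;\Xi)=o(n)$, leaves $W_1,\dots,W_K$ conditionally independent, and has the following properties.*

1. *$r_k\to R_k^\circ$, $\ \mathrm{Cov}(X)\to\sum_l\mathbf w_l\mathbf w_l^*$, and $\mathrm{Cov}(f_k|\Xi)\preceq\mathbf w_k\mathbf w_k^*+o(1)I$.*
2. *For active $k\ge2$, the signals $\mathbf h_k\sum_{l\ge k}f_l+Z$ and $\mathbf h_k\sum_{l>k}f_l+Z$ are asymptotically Gaussian given $\Xi$, with variances $s_k$ and $s_k/(1+\gamma_k)$.*
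3. *If $j<k$ are active and $\mu_j=\mu_k$, then $\mathbf h_k\mathbf w_j=0$.*

*Proof:* See Appendix A. ∎

## IV. Inner bounds

All schemes in this section use Gaussian codebooks and are superposition codes.

### A. Beamforming for the G-BC

*Motivation: Match the condition of Th. V.2.*

Send an independent codeword along each $\mathbf w_k$. If $\mathbf h_k\mathbf w_j=0$ for all active $j<k$, then treating interference as noise achieves $(R_k^\circ)$ by (5). For $K=2$ the same rates are achieved if $R_1^\circ\le\mathcal C(|\mathbf h_2\mathbf w_1|^2/s_2)$, because receiver 2 can then decode and remove the first codeword.

### B. Superposition for the G-CIFC

*Motivation: Match the condition of Th. V.1.*

Let $X_1=\sqrt{\bar\alpha P_1/P_2}\,X_2+F$, where $F$ has power $\alpha P_1$ and carries $W_1$. Receiver 2 treats $F$ as noise if $b\le1$ and decodes jointly if $b>1$.

If $R_2(\alpha)\le\mathcal C(J_1/(1+\alpha P_1))$, let $W_0$ be the whole primary message and draw a new codebook for $F$ for each value of $W_0$. Receiver 1 decodes successively. For $b>1$, receiver 2 imposes only the constraint $R_1+R_2\le\mathcal C(b^2\alpha P_1+J_2)$. The point (1) is achieved.

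If $J_1=0$, let $W_0$ be empty. Receiver 1 sees no interference. Joint decoding adds the constraint $R_2\le\mathcal C(J_2)$, and (1) is achieved whenever it holds.

### C. Zero-forcing with a common stream

*Motivation: Achieve the high-SNR bound of Th. VI.1.*

For linearly independent channels let $\eta_k=[(HH^*)^{-1}]_{kk}$, and define
$$\Theta=\mathrm{diag}(\eta)^{-1/2}(HH^*)^{-1}\mathrm{diag}(\eta)^{-1/2},\qquad T=\mathrm{diag}(\eta)^{1/2}H\mathbf x .$$
The matrix $\Theta$ has unit diagonal. The least energy of an input $\mathbf x$ that produces a given $T$ is $T^*\Theta T$. Receiver $k$ sees $T_k$ in noise of variance $\eta_k$. Zero-forcing with equal powers therefore achieves the sum rate $\sum_k\mathcal C(P/(K\eta_k))$.

For $K=2$ let $c=|\mathbf h_1\mathbf h_2^*|/(\|\mathbf h_1\|\|\mathbf h_2\|)$. After a phase rotation at one receiver, $\Theta_{12}=-c$. For $c>1/2$, send two zero-forced streams of power $p=P/(4c)$ and a common stream along $T=(1,1)^{\mathsf T}$ of power $y=P/(4(1-c))-p$. The total power is $2p+2(1-c)y=P$. As in [11], decoding the common stream first gives the sum rate
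$$\log\frac{p(p+y)}{\eta_1\eta_2}+o(1)=\log\frac{P^2}{16c(1-c)\eta_1\eta_2}+o(1),\qquad P\to\infty.\tag{6}$$

## V. New optimality results

### A. Results for the G-CIFC

**Theorem V.1. Binning on the G-CIFC.** *Let $b>0$ and $\alpha\in(0,1]$. The point (1) is achievable with superposition codes if and only if*
$$R_2(\alpha)\le\mathcal C\Big(\frac{J_1}{1+\alpha P_1}\Big),\qquad\text{or}\qquad J_1=0\ \text{ and }\ R_2(\alpha)\le\mathcal C(J_2).\tag{7}$$

*Proof:* Sufficiency was shown in Section IV-B. For necessity, take a sequence of codes that achieves (1). Let $F=f-\mathbb E[f|W_0]$ have power $p$, and let $G=X_1-F$. Then $G$ depends only on the primary message, is uncorrelated with $F$, and has power at most $P_1-p$.

Fano's inequality gives
$$\mathcal C(\alpha P_1)-o(1)\le\mathsf h(F+Z|W_0)\le\mathcal C(p).\tag{8}$$
It follows that $\mathsf h(bF+Z|W_0)\ge\mathcal C(\min(1,b^2)\alpha P_1)-o(1)$. For $b\le1$ this uses the entropy power inequality (EPI), and for $b>1$ it uses monotonicity in the SNR.

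Since $R_2\le\mathsf h(Y_2)-\mathsf h(bF+Z|W_0)+o(1)$, the power of $Y_2$ is at least $1+b^2\alpha P_1+J_2-o(1)$. It is also at most
$$1+b^2p+\big(b\sqrt{P_1-p}+\sqrt{P_2}\big)^2,$$
which is strictly decreasing in $p$ and equals $1+b^2\alpha P_1+J_2$ at $p=\alpha P_1$. Together with (8), this forces $p\to\alpha P_1$ and asymptotic equality in the triangle inequality for $bG+X_2$. Hence $X_2$ has power tending to $P_2$, and $G-\sqrt{\bar\alpha P_1/P_2}\,X_2$ has vanishing power.

By (8), $F+Z$ is asymptotically Gaussian given $W_0$. The interference $A=G+aX_2$ at receiver 1 has power tending to $J_1$. Moreover
$$R_0\le\mathsf h(Y_1)-\mathsf h(Y_1|W_0)+o(1),\qquad R_2'\le\mathsf h(bG+X_2+Z|W_0)+o(1).\tag{9}$$

Suppose $J_1>0$. Then $bG+X_2$ equals a fixed multiple $\kappa A$ up to vanishing power. Apply Lemma III.1 and then Lemma III.2 with $\Xi=W_0$, $B=0$, $\sigma_0=1$ and $\sigma_1=1+\alpha P_1$. Adding the bounds in (9) gives
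$$R_2\le\mathsf h(Y_1)-\log(1+\alpha P_1)+o(1)\le\mathcal C\big(J_1/(1+\alpha P_1)\big)+o(1).$$

Suppose $J_1=0$. Then $\mathsf h(Y_1)\le\mathcal C(\alpha P_1)+o(1)$ and $\mathsf h(Y_1|W_0)\ge\mathsf h(F+Z|W_0)$. So (8) and (9) give $R_0\to0$ and $R_2\le\mathcal C(J_2)+o(1)$. ∎

*Remark.* For $b>1$, the first condition in (7) says that receiver 1 collects at least as much power as receiver 2. This is the "very strong interference" condition at the given $\alpha$ [6]. At every other point of the "primary decodes cognitive" boundary with $R_1>0$ and $J_1\neq0$, all superposition codes fail.

### B. Results for the G-BC

**Theorem V.2. Binning on the G-BC.** *Assume that the weights are distinct or that the $\mathbf h_k$ are linearly independent. If $C_\mu^{\rm sup}=C_\mu$, then all active $j<k$ with $\mathbf h_k\mathbf w_j\ne0$ satisfy*
$$\mu_j>\mu_k\qquad\text{and}\qquad R_j^\circ\le\mathcal C\Big(\frac1{s_k}\sum_{i<k}|\mathbf h_k\mathbf w_i|^2\Big).\tag{10}$$
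*For $K=2$ the converse also holds.*

*Proof:* Apply Th. III.4. Its third part gives $\mu_j>\mu_k$. Set
$$A=\mathbf h_k\sum_{i<k}f_i,\qquad F=\mathbf h_kf_k,\qquad B=\mathbf h_k\sum_{l>k}f_l .$$
Since $\Xi$ reveals only $o(n)$ about $W_k$, Fano's inequality gives $I(F;Y_k|\Xi)\ge nR_k^\circ-o(n)$. By the second part of Th. III.4, Lemma III.2 applies with $\sigma_1=s_k$.

Let $\kappa=\mathbf h_j\mathbf w_j/\mathbf h_k\mathbf w_j$. By the first part of Th. III.4, $\mathrm{Cov}((\mathbf h_j-\kappa\mathbf h_k)f_j|\Xi)\to0$. Up to $o(1)$ we obtain
$$R_j'\le\mathsf h(\mathbf h_jf_j+Z|\Xi)=\mathsf h(\kappa\mathbf h_kf_j+Z|\Xi)\le\mathsf h(\kappa A+Z|\Xi)\le\mathsf h(Y_k|\Xi)-\log s_k .$$
The four steps use, in order, Fano's inequality with the other messages revealed, Lemma III.1, the fact that adding an independent signal increases entropy, and Lemma III.2.

Receiver $k$ decodes $W_0$, so $R_0\le\mathsf h(Y_k)-\mathsf h(Y_k|\Xi)+o(1)$. Therefore
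$$r_j\le R_0+R_j'\le\log\Big(1+\sum_l|\mathbf h_k\mathbf w_l|^2\Big)-\log s_k+o(1),$$
which is (10). The converse for $K=2$ was shown in Section IV-A. ∎

**Corollary V.3. Explicit conditions.** *Let the $\mathbf h_k$ be linearly independent.*

1. **Sum capacity.** *For equal weights, $C_\mu^{\rm sup}=C_\mu$ if and only if the channels of the active users are mutually orthogonal.*
2. **Two users.** *If $K=2$ and both users are active, then $C_\mu^{\rm sup}=C_\mu$ if and only if*
$$c=0\qquad\text{or}\qquad\mu_1c^2\ge\mu_2\big(1+(1-c^2)\gamma_1\big).$$
3. **High rates.** *Let $\theta$ be the smallest angle between some $\mathbf h_k$ and the span of the other rows. If every active user has $R_j^\circ>\log\big(\mu_1/(\mu_K\sin^2\theta)\big)$, then $C_\mu^{\rm sup}=C_\mu$ if and only if the active channels are mutually orthogonal.*

*Proof:* We first note that $\mathbf h_k\mathbf w_j=0$ for all active $j<k$ if and only if the active channels are orthogonal. This follows by induction on $j$, because $\mathbf w_j\propto\mathbf h_j^*$ once the earlier active channels are orthogonal to $\mathbf h_j$. Section IV-A gives sufficiency in parts 1 and 3. Necessity in part 1 follows from the requirement $\mu_j>\mu_k$ in (10).

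For part 2, substitute in (10)
$$|\mathbf h_2\mathbf w_1|^2=\frac{\mu_1\|\mathbf h_2\|^2c^2\gamma_1}{\lambda(1+\gamma_1)},\qquad s_2=\frac{\mu_2\|\mathbf h_2\|^2\big(1+(1-c^2)\gamma_1\big)}{\lambda(1+\gamma_1)}.$$
Since $c<1$, the resulting inequality already implies $\mu_1>\mu_2$.

For part 3, (3) and (4) give
$$1+\sum_l|\mathbf h_k\mathbf w_l|^2\le\mathbf h_k\bar V_1\mathbf h_k^*=\mu_1\|\mathbf h_k\|^2/\lambda.$$
The matrix $\Omega_{k-1}^{-1}$ dominates the projection orthogonal to the earlier channels, so $s_k\ge\mu_k\|\mathbf h_k\|^2\sin^2\theta/\lambda$. Hence (10) cannot hold for any pair. ∎

Part 2 shows that, among two-user channels, arbitrary codebooks and decoders add nothing to the orthogonal and quasi-degraded [10] cases.

## VI. The gain of binning at high SNR

Let $\delta(P)$ be the sum capacity of the G-BC minus the largest sum rate of superposition codes.

**Theorem VI.1. Gain on the G-BC.** *Let $K\ge2$ and let the $\mathbf h_k$ be linearly independent.*

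1. *If $\|\Theta-I\|\le2/5$ in operator norm, then $\delta(P)\to-\log\det\Theta$. Zero-forcing is then asymptotically optimal among all superposition codes.*
2. *If $K=2$, then*
$$\lim_{P\to\infty}\delta(P)=\begin{cases}\log\dfrac1{1-c^2},&c\le1/2,\\[2mm]\log\dfrac{4c}{1+c},&c\ge1/2.\end{cases}$$

*Proof:* The sum capacity is $K\log(P/K)+\log\det(HH^*)+o(1)$ [9], and $\det(HH^*)\prod_k\eta_k=1/\det\Theta$. It therefore suffices to match the rates of Section IV-C.

Split $X$ into the uncorrelated parts $X^{(0)}=\mathbb E[X|W_0]$ and $X^{(j)}=f_j-\mathbb E[f_j|W_0]$. Let $D=\Theta-I$. Order the users uniformly at random, and write $l\prec k$ if $l$ comes before $k$.

In Lemma III.3, the term of user $k$ is at most $\log(e_k/\eta_k)$. Here $e_k$ is the power of
$$\sqrt{\eta_k}\,Y_k+2\sum_{l\prec k}D_{kl}\sqrt{\eta_l}\,Y_l$$
after the parts determined by the conditioning messages are removed. Thus $X^{(0)}$ contributes only to the term of the first user. For $j\ge1$, $X^{(j)}$ contributes only to the terms with $k=j$ or $k\prec j$.

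Averaged over the order, a column of $X^{(0)}$ with image $T$ contributes $\|T\|^2/K$ to $n\sum_ke_k$. A column of $X^{(j)}$ contributes
$$Q_j(T)=\mathbb E\sum_{k=j\text{ or }k\prec j}\Big|T_k+2\sum_{l\prec k}D_{kl}T_l\Big|^2 .\tag{11}$$
Suppose that $\|D\|\le2/5$, or that $K=2$ and $c\le1/2$. Then $\Theta\succeq I/2\succeq I/K$, and Appendix B shows that $Q_j(T)\le T^*\Theta T$. Hence $\mathbb E\sum_ke_k\le P+\nu$, where the noise contribution $\nu$ does not depend on $P$. By concavity of the logarithm, the sum rate is at most
$$K\log\frac{P+\nu}K-\sum_k\log\eta_k .$$
Zero-forcing attains this up to $o(1)$.

Now let $K=2$ and $c>1/2$. Use both orders in Lemma III.3. Let $e_k$ be the power of $\sqrt{\eta_k}\,Y_k$. Let $e_k'$ be the power of $\sqrt{\eta_1}\,Y_1-\sqrt{\eta_2}\,Y_2$ when only $X^{(k)}$ and the noise are kept. Twice the sum rate is at most $\log\big(e_1e_2e_1'e_2'/(\eta_1\eta_2)^2\big)$. The identity
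$$T^*\Theta T=(1-c)\big(|T_1|^2+|T_2|^2\big)+c\,|T_1-T_2|^2$$
gives $(1-c)(e_1+e_2)+c(e_1'+e_2')\le P+\nu'$ for a constant $\nu'$. The arithmetic–geometric mean inequality now bounds the sum rate by (6). ∎

For $b=0$, DPC achieves $(\mathcal C(P_1),\mathcal C(P_2))$ on the G-CIFC. The next result shows that superposition codes lose half of the cognitive power.

**Theorem VI.2. Gain on the cognitive Z-channel.** *Fix $b=0$ and $a\neq0$, and let $P_1\to\infty$ and $P_2/P_1\to\infty$. Subject to $R_2=\mathcal C(P_2)-o(1)$, the largest cognitive rate of superposition codes is $\mathcal C(P_1)-\log2+o(1)$.*

*Proof:* With $F,G,p$ as in the proof of Th. V.1, we have $R_1\le\mathcal C(p)$. Since $Y_2-(Y_1-F)/a=Z_2-(G+Z_1)/a$, Lemma III.3 gives
$$R_1+R_2\le\mathcal C\big((\sqrt{P_1}+|a|\sqrt{P_2})^2\big)+\mathcal C\big((1+P_1-p)/|a|^2\big).$$
Thus $R_1\le\log(1+|a|^2+P_1-p)+o(1)$. The smaller of the two bounds on $R_1$ is at most $\log(P_1/2)+o(1)$.

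For achievability, let $X_2$ be the sum of a common codeword and a private codeword $X_{2p}$ of power $P_1/(2|a|^2)$. Send $X_1=F-aX_{2p}$, with $F$ of power $P_1/2$. Both receivers can first decode the common codeword at rate $\log(2|a|^2P_2/P_1)-o(1)$. This yields $R_1=\mathcal C(P_1/2)$ and $R_2=\mathcal C(P_2)-o(1)$. ∎

## VII. Numerical results

**G-CIFC.** Take $a=0$, $b=1.2$, $P_1=1$ and $P_2=10$. By [2, Th. V.1], (1) is the capacity boundary. Condition (7) fails for every $0<\alpha<1$. Superposition codes therefore miss these points, although the primary transmitter has no link to the cognitive receiver. The interference they cannot remove is the copy of the primary signal sent by the cognitive transmitter itself.

**G-BC.** The table gives the high-SNR sum-rate loss, in bits, for two users.

| $c$ | 0.25 | 0.5 | 0.75 | 0.9 | $\to1$ |
|---|---|---|---|---|---|
| Zero-forcing | 0.093 | 0.415 | 1.193 | 2.396 | $\infty$ |
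| Best superposition code | 0.093 | 0.415 | 0.778 | 0.922 | 1 |

## VIII. Conclusion and Future Work

An additive encoder can match DPC only if each receiver is able to resolve the interference that DPC would have cancelled. We turned this principle into exact conditions along the G-CIFC boundaries in (1), for two broadcast users, and for the sum capacity of any number of linearly independent users. In the high-SNR settings of Section VI, Gaussian codebooks attain the best rates of the whole class.

Three questions remain open. For $K\ge3$ we prove only the necessity of (10); a receiver may need to decode only a sum of codewords, so lattice alignment may affect the exact condition. Equal weights with linearly dependent channels are not covered. Finally, the results of Section V show that the loss is positive but do not give its size at finite SNR.

## Appendix A
## Proof of Theorem III.4

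### 1) Entropies

Let $N_k$ be independent noise with covariance $S_k$, and set
$$V_k=\sum_{l\ge k}f_l+N_k,\qquad U_k=\sum_{l>k}f_l+N_k .$$
Throughout, $V_1=X+N_1$ is taken without conditioning. In this step every other $V_k$, and every $U_k$, is conditioned on $W_0$. Define
$$v_k=\log\det\bar V_k-\mathsf h(V_k),\qquad u_k=\log\det\bar U_k-\mathsf h(U_k).$$
We have $u_K=0$. We also have $v_1\ge0$, because $\bar V_1=\mu_1I/\lambda$ and $\mathrm{tr}\,\mathrm{Cov}(V_1)\le P+\mathrm{tr}\,S_1=\mathrm{tr}\,\bar V_1$.

By (3), the output $Y_k$ with the earlier users removed is distributed as $\mathbf h_kV_k$ plus independent noise. Fano's inequality and data processing give
$$r_k\le\mathsf h(V_k)-\mathsf h(U_k)+o(1)=R_k^\circ+u_k-v_k+o(1).\tag{12}$$
For $k<K$, the signal $U_k$ is distributed as $V_{k+1}$ plus independent noise of covariance $\Delta_k\Omega_k^{-1}/\lambda$. The conditional EPI reads
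$$\mu_ke^{-u_k/M}\ge\mu_{k+1}e^{-v_{k+1}/M}+\Delta_k .$$
By Jensen's inequality, $\mu_ku_k\le\mu_{k+1}v_{k+1}$. When $\Delta_k>0$, the slack tends to zero only if $v_{k+1}\to0$.

Summing (12) with weights gives $\sum_k\mu_kr_k\le C_\mu-\mu_1v_1+o(1)$. All these inequalities are therefore asymptotically tight. In particular,
$$v_1\to0,\qquad\text{and}\qquad u_k,\,v_{k+1}\to0\ \text{ whenever }k<K\text{ and }\Delta_k>0.\tag{13}$$
Thus $V_1$ is asymptotically Gaussian with covariance $\bar V_1$. By (4), this gives the limit of $\mathrm{Cov}(X)$.

### 2) Covariances

Entropy alone does not determine the other covariances, because a signal may spend power on a component of negligible rate. The variable $\Xi$ will reveal such components.

Fix $k<K$ with $\Delta_k>0$. Write $\Phi=\bar V_{k+1}$, $S=S_{k+1}\preceq\Phi$ and $L=\sum_{l>k}f_l$. Let $L_t$ be $L$ plus independent noise of covariance $S+t\Phi$. The function
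$$\psi(t)=\exp\big[(\mathsf h(L_t|W_0)-\log\det\Phi)/M\big]$$
is concave. Indeed, for each value of $W_0$ this is Costa's concavity of entropy power [19], and a weighted geometric mean of positive concave functions is concave.

By (13), $\psi(0)\to1$ and $\psi(t_0)\to1+t_0$, where $t_0=\Delta_k/\mu_{k+1}>0$. Hence $\psi(t)\le1+t+o(1)$ for each fixed $t\ge t_0$. It follows that
$$\tfrac1nI(L;L_t|W_0)\le\log\frac{\det((1+t)\Phi)}{\det(S+t\Phi)}+o(1)\le\frac{\mathrm{tr}(I-\Phi^{-1}S)}t+o(1).$$
Let $E_t=\mathrm{Cov}(L|L_t,W_0)$. By the I-MMSE relation and the monotonicity of the MMSE [17], the left side is at least
$$\mathrm{tr}\big((S+t\Phi)^{-1}E_t\big)\ge\frac{\mathrm{tr}(\Phi^{-1}E_t)}{1+t}.$$
Consequently $\mathrm{tr}\,\Phi^{-1}(E_t+S)\le M+M/t+o(1)$. Choose $t_n\to\infty$ so slowly that, for all such $k$,
$$\limsup\ \mathrm{tr}\,\Phi^{-1}(E_{t_n}+S)\le M.\tag{14}$$

Next choose $\tau_n\to\infty$ with $K\tau_nI\preceq t_n\Phi$ for all such $k$. Let $O_l$ be $f_l$ plus independent white noise of variance $\tau_n$, and put $\Xi=(W_0,O_1,\dots,O_K)$. The private messages are independent given $\Xi$, and $I(W_1,\dots,W_K;\Xi)\le nP/\tau_n=o(n)$. Replacing $W_0$ by $\Xi$ therefore changes each normalized entropy above by $o(1)$. From now on we condition on $\Xi$.

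The observation $L_{t_n}$ is a degraded version of $\sum_{l>k}O_l$, so $\mathrm{Cov}(L|\Xi)\preceq E_{t_n}$. By (13) and (14), $V_{k+1}$ is asymptotically Gaussian given $\Xi$ with covariance $\bar V_{k+1}$. Adding noise shows the same for $U_k$, with covariance $\bar U_k$. The signal $U_K=N_K$ is exactly Gaussian.

Let $\Gamma_k=\mathrm{Cov}(f_k|\Xi)$ and $\Gamma_0=\mathrm{Cov}(\mathbb E[X|\Xi])$. The difference between the covariances of $V_k$ and $U_k$ is $\Gamma_k$ for $k\ge2$ and $\Gamma_0+\Gamma_1$ for $k=1$.

If the weights are distinct, every $V_k$ and $U_k$ is asymptotically Gaussian. Part 1 then follows from (4) and the tightness of (12). Part 2 follows by applying $\mathbf h_k$ and using (3) and (5). Part 3 is vacuous.

### 3) Equal weights

Now assume that the channels are linearly independent. Let $\{i,\dots,m\}$, with $m>i$, be a maximal block of users with a common weight $\mu$, and put $\Omega=\Omega_{i-1}$. By Steps 1 and 2, $V_i$ and $U_m$ are asymptotically Gaussian. Neither signal, nor the problem (2), depends on the numbering inside the block.

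Fix $k$ in the block and repeat Step 1 with $k$ placed first in the block. Let $Y'$ be the noisy version of $\mathbf h_kV_i$ used there. Let $W^+=W_k$ if $i>1$, and $W^+=(W_0,W_k)$ if $i=1$. Tightness of (12) gives
$$I(W^+;V_i|Y')=o(n).$$
Here and in the next paragraph, everything is also conditioned on $\Xi$ when $i>1$.

Take a nonzero row $\mathbf p$ with $\mathbf p\Omega^{-1}\mathbf h_k^*=0$. The pair $(\mathbf pV_i,Y')$ is asymptotically Gaussian with diagonal covariance. Hence, up to $o(1)$,
$$\mathsf h(\mathbf pV_i|W_k,\Xi)\ge\mathsf h(\mathbf pV_i|W^+,Y')=\mathsf h(\mathbf pV_i|Y')=\log(\mathbf p\bar V_i\mathbf p^*).$$
Conditioning on $(W_k,\Xi)$ thus does not reduce the limiting variance of $\mathbf pV_i$. So $\mathbf p\Gamma_k\mathbf p^*\to0$, and also $\mathbf p\Gamma_0\mathbf p^*\to0$ if $i=1$. Along a subsequence,
$$\Gamma_k\to\beta_k\,\Omega^{-1}\mathbf h_k^*\mathbf h_k\Omega^{-1}\qquad\text{for some }\beta_k\ge0 .$$
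If $i=1$, then $\Gamma_0\to0$, because the block contains two independent channels.

Let $H_B$ and $Q=\mathrm{diag}(q_k)$ collect the rows and powers of the block, and let $\Lambda=H_B\Omega^{-1}H_B^*$. The sum of the $\Gamma_k$ over the block tends to
$$\bar V_i-\bar U_m=\frac\mu\lambda\,\Omega^{-1}H_B^*\,Q^{1/2}\big(I+Q^{1/2}\Lambda Q^{1/2}\big)^{-1}Q^{1/2}\,H_B\Omega^{-1}.$$
Since $H_B$ has full row rank,
$$\mathrm{diag}(\beta_k)=\frac\mu\lambda\,Q^{1/2}\big(I+Q^{1/2}\Lambda Q^{1/2}\big)^{-1}Q^{1/2}.$$
Therefore $\Lambda$ is diagonal on the active users. For active $k$ in the block this gives
$$\Omega_{k-1}^{-1}\mathbf h_k^*=\Omega^{-1}\mathbf h_k^*,\qquad \Omega_m^{-1}\mathbf h_k^*=\frac{\Omega^{-1}\mathbf h_k^*}{1+\gamma_k}.$$
Part 3 follows, and $\Gamma_k\to\mathbf w_k\mathbf w_k^*$ throughout the block. In particular, the covariances of all $V_k$ and $U_k$ in the block tend to $\bar V_k$ and $\bar U_k$.

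It remains to identify the rates. For active $k$ in the block,
$$r_k\le\mathsf h(\mathbf h_kV_i)-\mathsf h(\mathbf h_kU_m)+o(1)=R_k^\circ+o(1).$$
For inactive $k\ge2$ we have $\Gamma_k\to0$, so $r_k\to0$. By (12) and (13), the sum of the $r_k$ over the block tends to the sum of the $R_k^\circ$. If user 1 is in the block and is inactive, our numbering makes the whole block inactive, and this sum is zero. In all cases $r_k\to R_k^\circ$.

Tightness of (12) now gives $u_k-v_k\to0$. Since $v_i\to0$ and $u_k=v_{k+1}$ inside the block, all these quantities tend to zero. Every $V_k$ and $U_k$ in the block is thus asymptotically Gaussian, and parts 1 and 2 follow as in Step 2. ∎

## Appendix B
## Proof that $Q_j(T)\le T^*\Theta T$

Generate the order by sorting independent uniform labels in $[0,1]$. Let $T'$ be $T$ with its $j$-th entry set to zero. Put $y=DT'$ and $x_k=\sum_l|D_{kl}|^2|T_l'|^2$. Recall that $D$ is Hermitian with zero diagonal.

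Conditioning on the label of $j$, the term $k=j$ of (11) equals
$$|T_j|^2+2\,\mathrm{Re}(T_j^*y_j)+\tfrac43|y_j|^2+\tfrac23x_j .$$
For $k\neq j$, condition on the label $t$ of $k$. The event $k\prec j$ has probability $1-t$, so this term equals
$$\int_0^1(1-t)\big[\,|T_k+2ty_k|^2+4t(1-t)x_k\big]dt=\tfrac12|T_k|^2+\tfrac23\mathrm{Re}(T_k^*y_k)+\tfrac13|y_k|^2+\tfrac13x_k .$$
On the other hand,
$$T^*\Theta T=|T_j|^2+2\,\mathrm{Re}(T_j^*y_j)+\|T'\|^2+T'^*DT'.$$
With $d=\|D\|$, both $\|y\|^2$ and $\sum_kx_k$ are at most $d^2\|T'\|^2$. Hence
$$T^*\Theta T-Q_j(T)\ge\big(\tfrac12-2d^2\big)\|T'\|^2+\tfrac13T'^*DT' .$$
The right side is at least $(\frac12-2d^2-\frac d3)\|T'\|^2$, which is nonnegative for $d\le2/5$. For $K=2$ we have $T'^*DT'=0$ and $d=c$, so $c\le1/2$ suffices. ∎
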